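# Streaming Linear Identification under Feedback Requires Reverse Order or Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the $d$ coefficients of a linear system from $T$ samples whose regressors react to past noise through unknown feedback. Reverse experience replay handles such dependence by running SGD backwards in time. We show that this reversal is a resource that no choice of update rule can replace. Under persistent excitation, with no stationarity or mixing, one backward pass with $\tilde O(d)$ bits estimates each coefficient with the optimal squared error $\Theta(1/T)$. For one forward pass with $m$ bits, the minimax squared error is $\tilde\Theta(\max\{1,d^2/m\}/T)$. For estimators that ignore the direction of time, including least squares and uniform replay, it is $\Theta(d/T)$ even with unlimited memory. The lower bounds hold for Gaussian data, linear feedback, and block Gram matrices within 1% of the identity. They rest on a time-reversal identity that hides a nonzero coefficient in correlations between early regressors and later outputs.

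## 1 Introduction

We study the recovery of $\theta^*\in\mathbb R^d$ from a single stream

$$Y_t=\langle\theta^*,X_t\rangle+\eta_t,\qquad t=1,\dots,T. \tag{1}$$

The noise $\eta_t$ is unpredictable at time $t$, but it may influence every later regressor. One row of a linear dynamical system has this form. So does a plant operated by an unknown controller, and so does an adaptive experiment.

Jain, Kowshik, Nagaraj and Netrapalli [1] found that SGD, which is biased on such data, becomes accurate if each buffer of samples is read backwards. For a stationary, mixing autoregression, their algorithm SGD-RER matches ordinary least squares (OLS). They ask whether the idea extends to general dependence. Their work also raises a more basic question: is reversal needed, or does it only repair one algorithm? Since OLS ignores the order of the data, one might expect the latter.

We answer both questions. We allow arbitrary feedback, require that blocks of regressors be well conditioned, and measure the error in each coefficient. This is the error that matters for confidence intervals and for deciding which inputs affect the output. The minimax rates are:

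| Access to the data | Squared error per coefficient |
|---|---|
| One backward pass, $O(d\log T)$ bits | $\Theta(1/T)$ |
| One forward pass, $m\ge Cd\log T$ bits | $\tilde\Theta\big(\max\{1,d^2/m\}/T\big)$ |
| Unlimited memory, direction of time ignored | $\Theta(d/T)$ |

Up to logarithms, a forward reader needs $d$ times the memory or $d$ times the data of a backward reader. The main contribution is the lower bound in the second row. It covers all algorithms, first order or not. To our knowledge, it is the first separation between forward and backward reading in a statistical estimation problem.

**Related Work.** Reverse replay has been extended to non-linear systems [2] and Q-learning [3]. Other replay schemes for Markovian data are analyzed in [4, 5], and forward SGD with dependent data in [6]. These works do not compare the two directions over all algorithms.

The closest upper bound is the W-decorrelation method of Deshpande, Mackey, Syrgkanis and Taddy [7]. They construct predictable weights for (1) and interpret the method as implicit SGD run in reverse. Our Theorem 1 refines the telescoping argument of [7] and [1], and we claim no novelty for that mechanism. Without an excitation assumption, the normalized squared error of one coefficient can be of order $d\log T$ for every estimator [8]. Lin et al. [9] avoid the factor $d$ when few coordinates are adaptive and $T\gtrsim d^2$. In our model all coordinates may be adaptive, and the factor $d$ depends on how the data are read.

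Our hard instances are fixed-effects panels. The bias of OLS in such panels is classical [10], as is its removal by subtracting averages of future observations [11]. Mikusheva and Sølvsten [12] show that one-period feedback can bias OLS by order $d/T$. Theorem 4 gives the larger error $\sqrt{d/T}$, for every estimator that ignores the direction of time.

Known memory lower bounds for regression concern independent samples [13, 14] or targets that do not depend on the order [15]. They therefore apply equally to both directions. Backward passes are known to help in recognizing well-parenthesized expressions [16]. We borrow the device of hiding a signal in one of many coordinates from [17], and the use of Gaussian strong data processing from [18, 19].

**Paper Organization.** Section 2 defines the model, Section 3 gives the algorithms, and Section 4 states the results. Section 5 explains the proofs, which appear in full in the appendix.

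## 2 Problem Setting and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between lines. Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$.

**Linear model with feedback.** An *instance* is a vector $\theta^*$ together with a process satisfying (1). For some filtration $(\mathcal F_t)$, the regressor $X_t$ is $\mathcal F_t$-measurable and $\eta_t$ is $\mathcal F_{t+1}$-measurable. Split the stream into $K=T/B$ consecutive blocks $I_1,\dots,I_K$ of length $B$, and let $S_k=\sum_{t\in I_k}X_tX_t^\top$.

**Assumption 1 (Sub-Gaussian Noise).** $\mathbb E[e^{s\eta_t}\mid\mathcal F_t]\le e^{s^2/2}$ for all real $s$.

**Assumption 2 (Persistent Excitation).** The event $\mathcal E=\{\mu BI\preceq S_k\preceq LBI\text{ for all }k\}$ has probability at least $1-1/T$.

**Assumption 3 (Bounded Parameter).** $\|\theta^*\|^2\le d$.

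Let $\mathcal M$ be the class of these instances. The numbers $d,T,B,\mu,L$ are known to the algorithm.

**Problem Statement.** An estimator is *$\epsilon$-accurate* if $\mathbb P(|\hat\theta_j-\theta^*_j|>\epsilon)\le1/3$ for every instance in $\mathcal M$ and every coordinate $j$. We compare three kinds of estimator.

1. A *forward algorithm with $m$ bits* starts from a fixed state, updates $M_t=f_t(M_{t-1},X_t,Y_t)\in\{0,1\}^m$, and outputs a function of $M_T$. All maps are arbitrary measurable functions. They may also depend on an independent random seed, which costs no memory.
2. A *backward algorithm* is the same, but reads $t=T,\dots,1$.
3. An *order-blind estimator* has unlimited memory, but has the same output distribution on any sequence as on its reversal. Examples are OLS, ridge regression, the Lasso, and SGD with uniform replay from the whole data set.

## 3 Algorithms

### 3.1 One Backward Pass

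Fix an integer $0\le a<K$ and define step sizes by

$$1/\gamma_k=LB+\mu B\,(K-a-k)_+ .$$

**Algorithm 1.** Set $\theta_{K+1}=0$. For $k=K,\dots,1$, set

$$\theta_k=\theta_{k+1}-\gamma_k\sum_{t\in I_k}\big(\langle\theta_{k+1},X_t\rangle-Y_t\big)X_t .$$

Output $\hat\theta^{\rm rev}=\theta_1$.

This is reverse replay of the whole stream in minibatches. It stores two vectors and leaves no gaps between blocks.

### 3.2 Simulating the Backward Pass Forwards

For $v\in\mathbb R^d$, put $v_1=v$ and $v_{k+1}=(I-\gamma_kS_k)v_k$. Unrolling Algorithm 1 gives

$$\langle v,\hat\theta^{\rm rev}\rangle=\sum_{k=1}^K\gamma_k\sum_{t\in I_k}\langle v_k,X_t\rangle Y_t . \tag{2}$$

So any one projection of $\hat\theta^{\rm rev}$, chosen in advance, can be computed forwards with $O(d)$ numbers. We combine this with a standard random-sign sketch.

**Algorithm 2.** Draw $h_1,\dots,h_s$ independently and uniformly from $\{\pm1\}^d$. In one forward pass, do both of the following.

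- Compute each $\langle h_i,\hat\theta^{\rm rev}\rangle$ by (2).
- Compute a pilot estimate $\bar\theta$. Starting from $0$, take $a$ gradient steps of the form used in Algorithm 1, on consecutive groups of $T'=B\lfloor K/a\rfloor$ samples, with step size $1/(LT')$.

Output $\bar\theta+\frac1s\sum_{i}h_i\langle h_i,\hat\theta^{\rm rev}-\bar\theta\rangle$.

## 4 Main Results

We begin with the upper bounds.

**Theorem 1 (Backward pass).** *For every instance, unit vector $v$ and $\delta\in(0,1)$, with probability at least $1-\delta-1/T$,*

$$|\langle v,\hat\theta^{\rm rev}-\theta^*\rangle|\le\sqrt{\frac{2\log(2/\delta)}{\mu(T-aB)}}+\Big(1-\frac\mu L\Big)^{a}\|\theta^*\| .$$

When $aB=o(T)$, the variance factor is $(1+o(1))/(\mu T)$. This is the variance of OLS for a fixed design with $S_k=\mu BI$ and standard Gaussian noise.

The remaining results use the following parameters.

1. $\mu=0.99$, $L=1.01$ and $a=\lceil\log T\rceil$.
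2. $d=p+q$ with $1\le p\le q$, and $B=bq$ for an integer $b\ge C$.
3. $CB\log T\le T\le e^{d/10}$.

The table in Section 1 is the case $p=\lfloor d/2\rfloor$.

**Theorem 2 (Upper bounds with finite memory).** *A backward algorithm with $Cd\log T$ bits is $\epsilon$-accurate with $\epsilon^2=C/T$. For every $m\ge Cd\log T$, a forward algorithm with $m$ bits is $\epsilon$-accurate with*

$$\epsilon^2=\frac CT\Big(1+\frac{d^2\log^2T}{m}\Big).$$

Our main theorem shows that this trade-off cannot be improved beyond logarithms.

**Theorem 3 (Forward lower bound).** *Consider any forward algorithm with $m$ bits.*

*(i) If it is $\epsilon$-accurate, then*

$$\epsilon^2\ge\frac{c\,d}{T\log^4T}\min\Big\{1,\frac pm\Big\}.$$

*(ii) On some instance in $\mathcal M$, with probability greater than $1/3$,*

$$\sum_{j\le p}(\hat\theta_j-\theta_j^*)^2\ge\frac{c\,d}{T\log^4T}\min\Big\{1,\frac{p^2}m\Big\}.$$

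**Theorem 4 (Order-blind estimators).** *Every $\epsilon$-accurate order-blind estimator has $\epsilon^2\ge cd/T$, and OLS attains $\epsilon^2=Cd/T$. Every $\epsilon$-accurate estimator of any kind has $\epsilon^2\ge c/T$.*

Four comments follow.

(1) **Buffers.** Suppose a forward method stores $n$ samples and $O(1)$ iterates to $O(\log T)$ bits per entry. Then $\epsilon^2\ge cd/(nT\log^5T)$, however it replays them. Under general feedback, a buffered method such as SGD-RER needs $\tilde\Omega(d)$ stored samples to reach the optimal rate.

(2) **Euclidean loss.** Suppose only $p\asymp\sqrt d$ coefficients are of interest and the memory is $\tilde O(d)$. Their total squared error is $O(\sqrt d/T)$ backwards and $\tilde\Omega(d/T)$ forwards. More generally, for $p\le cd/\log^4T$, attaining total error $O(p/T)$ forwards takes $\tilde\Theta(dp)$ bits. The upper bound is (2) with $v=e_1,\dots,e_p$.

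(3) **The hard instances are simple.** The noise is i.i.d. Gaussian. The regressors are a periodic signal together with stationary Gaussian inputs under linear time-invariant feedback. In part (i), at most one of those inputs has a nonzero coefficient.

(4) **Scope.** For the Euclidean error of the whole vector, all three kinds of estimator attain squared error $\tilde O(d/T)$. We claim no separation there. We also claim none for the stationary square system of [1], whose estimate already has $d^2$ entries.

## 5 Idea Behind Proofs

**Predictable Weights.** The weight of $Y_t$ in (2) depends only on $X_1,\dots,X_t$. The noise in any projection of $\hat\theta^{\rm rev}$ is therefore a scalar martingale. The step sizes make its quadratic variation telescope.

**Time Reversal.** Consider one unit observed for $N$ rounds, with outputs $y_n=\text{offset}+\beta u_n+\eta_n$. We choose feedback with

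$$\mathrm{Cov}(u_n,\eta_s)=\beta\,\big(1-\mathrm{Cov}(u_n,u_s)\big),\qquad s<n.$$

Then $u_n$ has covariance exactly $\beta$ with the current output and with every earlier one. The unknown offset absorbs this common covariance. Up to the offset, the data have exactly the law of a system with coefficient zero whose feedback runs backwards in time. An order-blind estimator cannot tell the two systems apart.

**Hiding the Signal.** We interleave $q$ units and give each $p$ inputs, one of which has $\beta\ne0$. The only evidence is a correlation between that input and later outputs of the same unit. A backward reader meets the outputs first, and they form a vector. A forward reader meets the inputs first. They form a $q\times p$ matrix, and the reader does not know which column to keep.

**Many Time Scales.** White inputs would allow only $\beta\lesssim1/N$. We give the inputs fluctuations at every dyadic time scale. This allows $\beta\asymp1/\sqrt N$, while each stored bit yields only $\tilde O(\beta^2)$ information per round.

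**Adding Up the Information.** Rounds are dependent, so we track the memory jointly with the unread future. Lemma 8 shows that the divergence between the null and each alternative grows by a mutual information evaluated *under the null*. This lets us add over the $p$ columns. The average divergence is $\tilde O(N\beta^2m/p)$, which gives the bound because $N=T/q$.

## 6 Conclusion

Under feedback, the direction in which data are read changes the minimax trade-off between memory and samples by a factor of the dimension. Reverse replay attains the optimal error per coefficient with nearly linear memory, and no forward or order-blind method does.

Our forward bounds differ by a factor $\log^6T$. The lower bound treats a single pass, and we do not know how many forward passes with $\tilde O(d)$ bits are needed to match one backward pass. It is also open whether the separation holds for one row of a fully observed stationary system.

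## Organization of the Appendix

Appendix A proves Theorems 1 and 2. Appendix B builds the hard instances. Appendix C proves the time-reversal identity and Theorem 4. Appendix D bounds what a forward algorithm can detect, and Appendix E deduces Theorem 3.

We write $\varphi$ for the standard Gaussian law in any dimension. Besides standard properties of divergences, we use two published facts.

**Fact A [20].** For $n\ge k$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

**Fact B [21].** If $Z'\sim\varphi$ is independent of $Z$ and $0\le\chi\le1$, then

$$\mathrm{KL}\big(\mathrm{law}(\sqrt\chi Z+\sqrt{1-\chi}\,Z')\,\big\|\,\varphi\big)\le\chi\,\mathrm{KL}\big(\mathrm{law}(Z)\,\|\,\varphi\big).$$

This is the decay of entropy along the Ornstein–Uhlenbeck semigroup.

## A Upper Bounds

**Proof of Theorem 1.** Put $w_t=\gamma_k\langle v_k,X_t\rangle$ for $t\in I_k$. This weight is $\mathcal F_t$-measurable. Since $\gamma_kS_kv_k=v_k-v_{k+1}$, identity (2) gives

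$$\langle v,\hat\theta^{\rm rev}-\theta^*\rangle=\sum_tw_t\eta_t-\langle v_{K+1},\theta^*\rangle .$$

On $\mathcal E$ we have $0\preceq I-\gamma_kS_k\preceq I$. The last $a$ of these matrices have norm at most $1-\mu/L$, which bounds the second term.

Next, $1/\gamma_{k+1}\ge1/\gamma_k-\mu B$. Hence, on $\mathcal E$,

$$\gamma_kI-\gamma_{k+1}(I-\gamma_kS_k)^2-\gamma_k^2S_k=\gamma_k\gamma_{k+1}(I-\gamma_kS_k)\Big(S_k+\big(\tfrac1{\gamma_{k+1}}-\tfrac1{\gamma_k}\big)I\Big)\succeq0,$$

because the two factors commute and are positive semidefinite. Evaluate this at $v_k$ and sum over $k$:

$$\sum_tw_t^2\le\sum_k\big(\gamma_k\|v_k\|^2-\gamma_{k+1}\|v_{k+1}\|^2\big)\le\gamma_1\le\frac1{\mu(T-aB)} .$$

The stopped sum $Z=\sum_tw_t\eta_t\mathbf 1[\sum_{s\le t}w_s^2\le\gamma_1]$ equals $\sum_t w_t\eta_t$ on $\mathcal E$. By Assumption 1 it satisfies $\mathbb Ee^{xZ}\le e^{x^2\gamma_1/2}$ for all $x$. The Chernoff bound finishes the proof. ∎

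**Proof of Theorem 2.** With the parameters of Section 4, $(1-\mu/L)^a\sqrt d\le1/T$ and $aB\le T/2$. The preceding proof then gives

$$\mathbb E\big[(\hat\theta^{\rm rev}_j-\theta_j^*)^2\mathbf 1_{\mathcal E}\big]\le C/T\quad\text{for all }j. \tag{3}$$

Let $G$ be a union of blocks. Stopping before $\sum_{t\in G}\|X_t\|^2$ exceeds $dL|G|$ shows that

$$\mathbb E\Big[\big\|\textstyle\sum_{t\in G}X_t\eta_t\big\|^2\mathbf 1_{\mathcal E}\Big]\le dL|G| . \tag{4}$$

On $\mathcal E$, each pilot step multiplies the error by a matrix of norm at most $1-\mu/L$ and adds $(LT')^{-1}\sum_{t\in G}X_t\eta_t$, where $G$ is its group. Since $T'\ge T/(2a)$, Minkowski's inequality and (4) give $\mathbb E[\|\bar\theta-\theta^*\|^2\mathbf 1_{\mathcal E}]\le Cd\log T/T$.

Given the data, coordinate $j$ of the output of Algorithm 2 has mean $\hat\theta_j^{\rm rev}$ and variance at most $\|\hat\theta^{\rm rev}-\bar\theta\|^2/s$. Its mean squared error on $\mathcal E$ is therefore at most $C/T+Cd\log T/(sT)$.

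Algorithms 1 and 2 store $O(d)$ and $O(sd)$ numbers. On $\mathcal E\cap\{\max_t|\eta_t|\le T\}$, all of them are bounded by a fixed power of $T$. All matrices that propagate the stored vectors between blocks have norm at most one. Rounding to $C\log T$ bits per number thus changes the outputs by at most $1/T$. Take $s=\lfloor m/(Cd\log T)\rfloor$ and apply Markov's inequality. ∎

## B The Hard Instances

Let $N=T/q$, $J=\lceil\log_2N\rceil$ and $\alpha=10^{-4}$. The conditions of Section 4 make $N$ and $q$ larger than any required absolute constant. Define the autocovariance

$$R(k)=(1-\alpha^2)\mathbf 1[k=0]+\alpha^2\sum_{h=1}^J\pi_h(1-2^{-h})^{|k|},\qquad \pi_h=\frac1{2J}+\frac{\mathbf 1[h=J]}2 .$$

Then $R(0)=1$. Let $\ell(k)=1-R(k)$ for $1\le k<N$, and $\ell(k)=0$ otherwise. Define $N\times N$ matrices by $\Gamma_{ns}=R(n-s)$ and $\Lambda_{ns}=\ell(n-s)$. The matrix $\Lambda$ is strictly lower triangular, and

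$$\Gamma+\Lambda+\Lambda^\top=\mathbf 1\mathbf 1^\top . \tag{5}$$

For $\omega\in[-\pi,\pi]$, let $f(\omega)=\sum_kR(k)e^{-ik\omega}$, $\hat\ell(\omega)=\sum_k\ell(k)e^{-ik\omega}$ and $F=|\hat\ell|^2/f$.

**Lemma 5.** $\sup F\le CN$ *and* $\int_{-\pi}^\pi F\le C\log^2N$.

*Proof.* Put $x=\max\{|\omega|,1/N\}$. On $\{1,\dots,N-1\}$, the sequence $\ell$ is nondecreasing with values in $[0,1]$. It is therefore a nonnegative combination of indicators of intervals, with total weight at most one. Summing geometric series gives $|\hat\ell(\omega)|\le\min\{N,\pi/|\omega|\}\le\pi/x$.

With $\varrho=1-2^{-h}$, the transform of $\varrho^{|k|}$ is

$$\frac{1-\varrho^2}{(1-\varrho)^2+2\varrho(1-\cos\omega)}\ge\frac{2^{-h}}{4^{-h}+\omega^2}.$$

Taking $h=J$ gives $f\ge c/(Nx^2)$, so $F\le CN$. Now take the smallest $h\ge1$ with $2^{-h}\le x$. It satisfies $h\le J$ and $2^{-h}\ge x/(2\pi)$, so $f\ge c/(Jx)$. Hence $F\le CJ/x$, and we integrate. ∎

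Fix an absolute constant $c_0\in(0,1]$ with $(c_0/N)\sup F\le1/2$. For $g\in\mathbb R^p$ with $\|g\|^2\le c_0/N$, define the $\mathbb R^p$-valued process

$$u_n=g\sum_{k}\ell(k)\eta_{n-k}+\tilde u_n .$$

Here $(\eta_n)_{n\in\mathbb Z}$ is standard Gaussian white noise. The process $\tilde u$ is independent of it, centered, stationary and Gaussian, with spectral density $fI-|\hat\ell|^2gg^\top\succeq(f/2)I$.

Let $\mathsf G(g)$ be the law of $(u_n,\eta_n)_{1\le n\le N}$. Under it, the coordinate paths $u^1,\dots,u^p$ are independent $\mathcal N(0,\Gamma)$ vectors, $\eta\sim\mathcal N(0,I)$, and

$$\mathrm{Cov}(u^j,\eta)=g_j\Lambda .$$

In particular, $\eta_n$ is independent of $(u_{\le n},\eta_{<n})$.

Let $\mathsf G^\leftarrow(g)$ be the time reversal of $\mathsf G(-g)$. Reversing indices fixes $\Gamma$ and transposes $\Lambda$. So $(u,r)\sim\mathsf G^\leftarrow(g)$ has the same two marginals, and $\mathrm{Cov}(u^j,r)=-g_j\Lambda^\top$.

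We also need a bound on how well $\eta_n$ can be inferred. For a single coordinate and $g=\lambda$,

$$\mathrm{Var}\big(\eta_n\mid u_1,\dots,u_N,(\eta_s)_{s\ne n}\big)\ge1-C\lambda^2\log^2N . \tag{6}$$

To see this, condition on all $\eta_s$ with $s\in\mathbb Z\setminus\{n\}$. We then observe $\lambda\eta_nl+\tilde u$, where $l=(\ell(s-n))_{s\le N}$. Let $\tilde\Gamma$ be the covariance of $(\tilde u_s)_{s\le N}$. The conditional variance is $(1+\lambda^2l^\top\tilde\Gamma^{-1}l)^{-1}$. By Parseval and Cauchy–Schwarz,

$$l^\top\tilde\Gamma^{-1}l=\sup_{z\ne0}\frac{\langle z,l\rangle^2}{z^\top\tilde\Gamma z}\le\frac1{2\pi}\int\frac{|\hat\ell|^2}{f/2},$$

and Lemma 5 gives (6).

**The instance $\mathcal I(\beta,\psi,g)$.** Take $q$ independent copies $(u^{(i)},\eta^{(i)})$ of $\mathsf G(g)$, called units. The stream has $N$ rounds, and each round visits the units in order. At time $t=(n-1)q+i$,

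$$X_t=\big(u^{(i)}_n,\sqrt q\,e_i\big),\qquad Y_t=\langle\beta,u_n^{(i)}\rangle+\sqrt q\,\psi_i+\eta_n^{(i)} .$$

Thus $\theta^*=(\beta,\psi)\in\mathbb R^p\times\mathbb R^q$.

**Lemma 6.** *If $\|g\|^2\le c_0/N$, $\|\beta\|\le1$ and $\|\psi\|^2\le q$, then $\mathcal I(\beta,\psi,g)\in\mathcal M$. The same holds if each round visits the units in the opposite order.*

*Proof.* Each noise variable is standard Gaussian and independent of the current regressor and all earlier data. This gives Assumption 1, and Assumption 3 is immediate.

A block consists of $b$ rounds. Its design matrix is $[U,Z]$ with $Z^\top Z=BI$. In distribution, $U=\sqrt{1-\alpha^2}\,W+\alpha V$. Here $W$ is a $B\times p$ standard Gaussian matrix, and $V$ is a stack of $b$ dependent $q\times p$ standard Gaussian matrices.

Apply Fact A with $t=\sqrt q$ to $W$, to $Z^\top W/\sqrt B$, and to each layer of $V$. This gives

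$$\big\|B^{-1}[W,Z]^\top[W,Z]-I\big\|\le11/\sqrt b,\qquad\|U-W\|\le6\alpha\sqrt B .$$

For large $b$, it follows that $0.99BI\preceq S_k\preceq1.01BI$. The total failure probability over all blocks is at most $6Ne^{-q/2}$. This is at most $1/T$, since $q\ge d/2$ and $T\le e^{d/10}$. ∎

## C Time Reversal and Proof of Theorem 4

Let $\psi\sim\mathcal N(0,I_q/4)$ be independent of everything else. Then $\mathbb P(\|\psi\|^2>q)\le e^{-q/2}$. For $\|\beta\|^2\le c_0/N$, define two laws for the data.

- $\mathsf P_\beta$ is the law under $\mathcal I(\beta,\psi,\beta)$.
- Under $\mathsf Q_\beta$, the units $(u^{(i)},r^{(i)})$ are independent copies of $\mathsf G^\leftarrow(\beta)$. The regressors are formed as before, and $Y_t=\sqrt q\,\psi_i+r_n^{(i)}$.

**Lemma 7 (Time reversal).** $\mathrm{TV}(\mathsf P_\beta,\mathsf Q_\beta)\le\sqrt{6/N}$.

*Proof.* For one unit under $\mathsf P_\beta$, put $w=\sum_j\beta_ju^j+\eta\in\mathbb R^N$. By (5),

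$$\mathrm{Cov}(u^j,w)=\beta_j(\Gamma+\Lambda)=-\beta_j\Lambda^\top+\beta_j\mathbf 1\mathbf 1^\top,$$

$$\mathrm{Cov}(w)=I+\|\beta\|^2(\Gamma+\Lambda+\Lambda^\top)=I+\|\beta\|^2\mathbf 1\mathbf 1^\top .$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The centered Gaussian vectors $(u,\Pi w)$ and $(u,\Pi r)$ have the same covariance, so we can couple them to be equal. Then $w-r=\Delta\mathbf 1$, where $\Delta$ is the difference of the averages of $w$ and $r$. Moreover,

$$\mathbb E\Delta^2\le2(1/N+\|\beta\|^2)+2/N\le6/N .$$

Couple every unit in this way and condition on the coupled variables. The two data laws then differ by shifting each offset $\sqrt q\psi_i\sim\mathcal N(0,q/4)$ by $\Delta_i$. The expected KL divergence is at most $q(6/N)/(q/2)=12/N$. Convexity and Pinsker's inequality give the claim. ∎

**Proof of Theorem 4.** Take $\beta=\varepsilon e_1$ with $\varepsilon^2=c_0/N\ge c_0d/(2T)$. The reversal of a stream drawn from $\mathsf Q_\beta$ is a stream from $\mathcal I(0,\psi,-\beta)$, with units visited in the opposite order.

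By Lemma 7, an order-blind estimator has output laws within $\sqrt{6/N}$ of each other under this mixture and under $\mathsf P_\beta$. The first coefficient is $0$ in one case and $\varepsilon$ in the other. Under one of them, the error is at least $\varepsilon/2$ with probability at least $(1-\sqrt{6/N})/2$. After discarding $\|\psi\|^2>q$, this probability still exceeds $1/3$. Lemma 6 then gives the lower bound.

For OLS, (4) gives $\mathbb E[\|\hat\theta-\theta^*\|^2\mathbf 1_{\mathcal E}]\le dL/(\mu^2T)$. For the last claim, the KL divergence between $\mathcal I(0,0,0)$ and $\mathcal I(\varepsilon e_1,0,0)$ is $T\varepsilon^2/2$. Take $\varepsilon^2=c/T$ and apply Pinsker's inequality. ∎

## D What a Forward Algorithm Can Detect

Set $\rho=1/(108\log T)$ and $\delta=e^{-1/(36\rho)}=T^{-3}$. Let $\mathsf K$ be the Markov kernel $\mathsf K(x)=\mathcal N(\rho x,1-\rho^2)$.

**Lemma 8 (One step).** *There is a kernel $\tilde{\mathsf K}$ with $\mathbb E_{x\sim\varphi}\mathrm{TV}(\mathsf K(x),\tilde{\mathsf K}(x))\le\delta$ and the following property. Let $P,Q$ be laws of a pair $(W,\xi)$, with $\xi\sim\varphi$ under $P$. Form $P'$ from $P$ by replacing $\xi$ with an independent $r\sim\varphi$. Form $Q'$ from $Q$ by replacing $\xi$ with $r\sim\tilde{\mathsf K}(\xi)$. Then*

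$$\mathrm{KL}(P'\|Q')\le\mathrm{KL}(P\|Q)+I_P(\xi;W)+36\delta .$$

*Proof.* The density $k(x,r)$ of $\mathsf K(x)$ with respect to $\varphi$ satisfies

$$\log k(x,r)\ge\frac{2\rho xr-\rho^2(x^2+r^2)}{2(1-\rho^2)}\ge-\rho(x^2+r^2).$$

Hence $(\varphi\otimes\varphi)(k<17/18)\le\delta$. In particular, $\delta(x)=\int(17/18-k(x,r))_+\,\varphi(dr)$ has mean at most $\delta$.

Let $\mathsf T(x)$ be the probability measure proportional to $(k(x,\cdot)-17/18)_+\,\varphi$. Its normalizing constant is $1/18+\delta(x)$. Define

$$\tilde{\mathsf K}(x)=\tfrac{17}{18}\varphi+\tfrac1{18}\mathsf T(x).$$

Then $\mathrm{TV}(\mathsf K(x),\tilde{\mathsf K}(x))=\delta(x)$. Since $\varphi\mathsf K=\varphi$, we also get $\mathrm{TV}(\varphi,\varphi\mathsf T)\le18\delta$.

Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, so that $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$. If $d\nu/d\nu'\le2$, then

$$\mathrm{KL}(\nu\|\nu')\le\int\Big(\frac{d\nu}{d\nu'}-1\Big)^2d\nu'\le(1+\sqrt2)^2H^2(\nu,\nu')\le6H^2(\nu,\nu').$$

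Assume $\mathrm{KL}(P\|Q)<\infty$, and let $P_w,Q_w$ be the conditional laws of $\xi$ given $W=w$. The last display and the convexity of $H^2$ give the first inequality below. The triangle inequality and data processing give the second.

$$\begin{aligned}\mathrm{KL}(\varphi\|Q_w\tilde{\mathsf K})&\le\tfrac13H^2(\varphi,Q_w\mathsf T)\\&\le H^2(\varphi,\varphi\mathsf T)+H^2(\varphi,P_w)+H^2(P_w,Q_w)\\&\le36\delta+\mathrm{KL}(P_w\|\varphi)+\mathrm{KL}(P_w\|Q_w).\end{aligned}$$

Average over $w$ under $P$, and add the divergence between the two laws of $W$ to both sides. The chain rule gives the lemma. ∎

Now let $(u,\zeta)\in\mathbb R^N\times\mathbb R^N$ be centered and jointly Gaussian, with $\zeta\sim\mathcal N(0,I)$. Suppose that for every $n$:

(a) $\zeta_n$ is independent of $(u_{\ge n},\zeta_{>n})$;

(b) $\mathrm{Var}(\zeta_n\mid u,\zeta_{>n})\ge1-\chi$.

Take independent copies indexed by $(i,j)\in[q]\times[p']$, where $p'\le p$. From here on, $U_n$ and $\zeta_n$ denote the resulting $q\times p'$ matrices in round $n$. Consider any deterministic recursion

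$$M_n=f_n(M_{n-1},U_n,r_n)\in\{0,1\}^m,\qquad r_n\in\mathbb R^q .$$

Under the null law $P$, the $r_n^i$ are standard Gaussians, independent of each other and of $(U,\zeta)$. Under the alternative $Q_j$, they are conditionally independent given $(U,\zeta)$, with $r_n^i\sim\mathsf K(\zeta_n^{ij})$.

**Proposition 9.** *The laws of the final state satisfy*

$$\sum_{j\le p'}\mathrm{TV}\big(P(M_N),Q_j(M_N)\big)\le\sqrt{pN\chi m}+6p/T .$$

*Proof.* **Step 1: one round under the null.** Let $V_n=(M_{n-1},U_{\ge n},\zeta_{>n})$. We claim that

$$I_P(\zeta_n;V_n)\le\chi m . \tag{7}$$

By (b), we can write $\zeta_n=\sqrt{\chi_n}Z+\sqrt{1-\chi_n}Z'$ with $\chi_n\le\chi$, where $\sqrt{\chi_n}Z=\mathbb E[\zeta_n\mid U,\zeta_{>n}]$. Both $Z$ and $Z'$ are standard Gaussian matrices, and $Z'$ is independent of $(Z,V_n)$. The case $\chi_n=0$ is trivial.

Otherwise, $\sqrt{\chi_n}Z$ has the same covariance with $(U_{\ge n},\zeta_{>n})$ as $\zeta_n$ does. By (a), $Z$ is independent of that pair. Fact B, applied conditionally on $V_n$, gives

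$$I_P(\zeta_n;V_n)\le\chi I_P(Z;V_n)=\chi I_P(Z;M_{n-1}\mid U_{\ge n},\zeta_{>n})\le\chi m .$$

**Step 2: one alternative.** Fix $j$. Define $\tilde Q_j$ like $Q_j$, but with $\tilde{\mathsf K}$ in place of $\mathsf K$. There are $Nq=T$ draws, so $\mathrm{TV}(Q_j,\tilde Q_j)\le T\delta$.

Generate the $r_n^i$ in lexicographic order of $(n,i)$. Just before step $(n,i)$, track the pair

$$W_n^{ij}=\big(M_{n-1},\ r_n^{<i},\ U_{\ge n},\ \zeta_n^{>i,\,j},\ \zeta_{>n}^{\,\cdot\,,j}\big),\qquad\xi=\zeta_n^{ij}.$$

Before the first step, this pair has the same law under $P$ and $\tilde Q_j$. Step $(n,i)$ replaces $\xi$ by $r_n^i$, exactly as in Lemma 8. The next tracked pair is a function of $(W_n^{ij},r_n^i)$, and this function is the same under both laws. After the last step, so is $M_N$. Lemma 8 and data processing therefore give

$$\mathrm{KL}\big(P(M_N)\,\|\,\tilde Q_j(M_N)\big)\le\sum_{n,i}I_P(\zeta_n^{ij};W_n^{ij})+36T\delta . \tag{8}$$

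**Step 3: summing over alternatives.** Under $P$, the vector $r_n^{<i}$ is independent of $(\zeta_n,V_n)$, so it can be removed from $W_n^{ij}$. Order the pairs $(i,j)$ lexicographically. What remains of $W_n^{ij}$ is a function of $V_n$ and of the entries of $\zeta_n$ that come after $(i,j)$. The entries of $\zeta_n$ are independent, so the chain rule gives

$$\sum_{i,j}I_P(\zeta_n^{ij};W_n^{ij})\le\sum_{i,j}I_P\big(\zeta_n^{ij};V_n\mid\zeta_n^{>(i,j)}\big)=I_P(\zeta_n;V_n).$$

By (7), the divergences in (8) sum over $j$ to at most $N\chi m+36p/T^2$. Pinsker's inequality and Cauchy–Schwarz bound the sum in the proposition by

$$\sqrt{\tfrac p2\big(N\chi m+36p/T^2\big)}+p/T^2\le\sqrt{pN\chi m}+6p/T .\qquad∎$$

## E Proof of Theorem 3

Take $s=1$ for part (i) and $s=p$ for part (ii). For a small absolute constant $c_1$, set

$$\varepsilon^2=\frac{c_1}{N\log^4T}\min\Big\{\frac1s,\frac pm\Big\},\qquad\lambda=\frac{\sqrt2\,\varepsilon}\rho .$$

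Then $2s\varepsilon^2\le c_0/N$ and $\lambda^2\le c_0/N$, so all the Gaussian laws used below exist.

For $S\subseteq[p]$ with $|S|\le s$, let $\mathsf O_S$ be the law of the algorithm's output under $\mathsf P_{\varepsilon\mathbf 1_S}$, conditioned on $\|\psi\|^2\le q$. By Lemma 6, this is its output law on a mixture of instances in $\mathcal M$. We claim that, whenever $|S|<s$,

$$\sum_{j\notin S}\mathrm{TV}(\mathsf O_S,\mathsf O_{S\cup\{j\}})\le p/20 . \tag{9}$$

**Reduction to Proposition 9.** Use the model of Appendix D on the columns outside $S$, with the one-coordinate law $(u,\zeta)\sim\mathsf G^\leftarrow(\lambda)$. Condition (a) holds because $\Lambda^\top$ is strictly upper triangular. By (6) and time reversal, condition (b) holds with

$$\chi=C\lambda^2\log^2N\le C\varepsilon^2\log^4T .$$

Independently for each unit, draw the columns in $S$ together with a vector $r'$ from $\mathsf G^\leftarrow(\sqrt2\varepsilon\mathbf 1_S)$, restricted to those columns. If $S$ is empty, $r'$ is white noise. Feed the algorithm the regressors built from all $p$ columns, with responses

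$$Y_{(n-1)q+i}=\sqrt q\,\psi_i+\big(r_n^i+r_n'^{\,i}\big)/\sqrt2 .$$

In each unit, $(r+r')/\sqrt2$ is white and has cross-covariance $-\varepsilon\Lambda^\top$ with every column in $S$. Under $P$ it is independent of the other columns. Under $Q_j$ its cross-covariance with column $j$ is $-(\rho\lambda/\sqrt2)\Lambda^\top=-\varepsilon\Lambda^\top$. So the stream has law $\mathsf Q_{\varepsilon\mathbf 1_S}$ under $P$, and law $\mathsf Q_{\varepsilon\mathbf 1_{S\cup\{j\}}}$ under $Q_j$.

Condition on the seed, $\psi$, $r'$ and the columns in $S$. These are independent of the model of Appendix D under every hypothesis. The algorithm's states at the ends of rounds then form a recursion covered by Proposition 9. Average over the conditioning, apply Lemma 7 to both laws, and account for the event $\|\psi\|^2>q$. The left side of (9) is at most

$$\sqrt{pN\chi m}+\frac{6p}T+2p\Big(\sqrt{6/N}+e^{-q/2}\Big).$$

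The first term is at most $C\sqrt{c_1}\,p$. For small $c_1$ and large $N,q$, this proves (9).

**Part (i).** Apply (9) with $S=\emptyset$. Some $j$ has $\mathrm{TV}(\mathsf O_\emptyset,\mathsf O_{\{j\}})\le1/20$. The coefficient $\theta_j^*$ is $0$ in the first mixture and $\varepsilon$ in the second. So on some instance, $|\hat\theta_j-\theta_j^*|\ge\varepsilon/2$ with probability at least $19/40>1/3$. Since $1/N\ge d/(2T)$, the bound follows.

**Part (ii).** We use Assouad's argument. Draw $S$ uniformly among the subsets of $[p]$. Let $D$ count the coordinates $j\le p$ with $|\hat\theta_j-\theta_j^*|\ge\varepsilon/2$. Pairing each $S\not\ni j$ with $S\cup\{j\}$ and using (9),

$$\mathbb ED\ge2^{-p}\sum_S\sum_{j\notin S}\big(1-\mathrm{TV}(\mathsf O_S,\mathsf O_{S\cup\{j\}})\big)\ge\frac p2-\frac p{20}.$$

Since $D\le p$, we get $\mathbb P(D\ge p/10)\ge0.35/0.9>1/3$. The same then holds for some instance in the mixture. On this event, the total squared error of the first $p$ coordinates is at least $p\varepsilon^2/40$, which is the stated bound. ∎
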